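\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp local tail bounds for polynomials on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a polynomial of degree at most $d$ in independent symmetric Bernoulli variables, and let $a_r$ and $b_r$ be the upper $e^{-r}$-quantiles of $P$ and of $|P|$. Klartag and Sodin bounded $a_{r+1}-a_r$ by $C^d (r/d+1)^{d/2-1}\|P\|_2$. We show that for $r \geq (\log 2+\eps)d$ both $a_{r+1}-a_r$ and $b_{r+1}-b_r$ are at most $(e^{C_\eps d^2/r}-1)\, b_r$. This strengthens their bound, is optimal up to the value of $C_\eps$, and has no analogue for $r< d\log 2$. We also settle their conjecture on the ratio $a_{r+1}/a_r$ for $P$ of zero mean. It is true for $d \leq 2$ and false for $d \geq 3$: for fixed $d$ and $r \geq 8d$, the worst-case order of $a_{r+1}/a_r-1$ is $r^{\lfloor (d-3)/2 \rfloor}$.
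\end{abstract}

\subsubsection{}
The subject of this note is the local behaviour of the tails of a polynomial on the discrete cube. A concentration inequality tells us that a large value is unlikely. A \emph{local} tail bound tells us by how much a threshold must be raised for the probability of exceeding it to drop by a constant factor; see \cite{DL, KK} for background and applications.

\medskip
Let $X=(X_1,\ldots,X_n)$ be a uniform random point of $\{-1,1\}^n$. All probabilities, expectations and norms $\|\cdot\|_q$ on the cube refer to the uniform measure. Let $d \geq 1$. A polynomial of degree at most $d$ is a function of the form
\[ P=\sum_{k=0}^d P_k, \qquad P_k(x)=\sum_{\#(S)=k} \widehat P(S) \prod_{i\in S}x_i. \]
Its coefficients are real unless stated otherwise. For $r>0$, let $a_r$ and $b_r$ be any $e^{-r}$-quantiles of $P$ and of $|P|$, that is, any numbers with
\[ \PP(P>a_r)\leq e^{-r}\leq \PP(P\geq a_r), \qquad \PP(|P|>b_r)\leq e^{-r}\leq \PP(|P|\geq b_r). \]
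However they are chosen, $a_r \leq a_s$ and $0 \leq b_r \leq b_s$ for $r<s$. Bonami's inequality \cite[Theorem 9.21]{O} states that
\begin{equation}\label{eq:bonami}
\|P\|_q\leq (q-1)^{d/2}\|P\|_2 \qquad (q\geq 2).
\end{equation}
Together with Markov's inequality for $q=2r/d$, it gives the tail bound
\begin{equation}\label{eq:tail}
b_r\leq (2er/d)^{d/2}\|P\|_2 \qquad (r\geq d).
\end{equation}
Klartag and Sodin \cite[Proposition 1]{KS} proved the following local counterpart of (\ref{eq:tail}), which had been conjectured by Keller and Klein:
\begin{equation}\label{eq:KS}
a_{r+1}-a_r\leq C^d\left(\frac rd+1\right)^{\frac d2-1}\|P\|_2 \qquad (r\geq 1).
\end{equation}
Here and below $C,c$ denote positive universal constants. The case $d=1$ is due to Devroye and Lugosi \cite{DL}, and Keller and Klein \cite{KK} refined it by taking the sizes of the coefficients into account.

\medskip
Up to a factor $C^d$, the right-hand side of (\ref{eq:KS}) is $1/r$ times the worst-case bound (\ref{eq:tail}). It can thus be far larger than the quantiles themselves. Klartag and Sodin conjectured \cite[Remark 4]{KS} that, when $\EE P=0$ and $r \geq Cd$,
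\begin{equation}\label{eq:conj}
a_{r+1}\leq a_r\left[1+C^d\left(\frac rd+1\right)^{-1}\right].
\end{equation}
Our main result replaces the worst-case bound in (\ref{eq:KS}) by the actual quantile $b_r$, and determines the joint dependence on $r$ and $d$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $C_\eps>0$ such that, for any polynomial $P$ of degree at most $d$ on $\{-1,1\}^n$ and any $r\geq(\log 2+\eps)d$,
\begin{equation}\label{eq:main}
\max\{a_{r+1}-a_r,\; b_{r+1}-b_r\}\leq \left(e^{C_\eps d^2/r}-1\right) b_r.
\end{equation}
If $r\geq 13d$, then $C_\eps$ may be replaced by $22$.
\end{theorem}

Theorem \ref{thm:main} implies (\ref{eq:KS}). Indeed, for $r \geq 13d$ we combine (\ref{eq:tail}) with $e^{22d^2/r}-1\leq 22d^2e^{2d}/r$, while for $1 \leq r \leq 13d$ the bound (\ref{eq:KS}) is a consequence of Chebyshev's inequality. The theorem also shows that (\ref{eq:conj}) holds for the quantiles of $|P|$, and that the loss is only quadratic in the degree once $r \geq d^2$:
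\[ a_{r+1}-a_r \leq \frac{Cd^2}{r}\, b_r, \qquad b_{r+1}\leq\left(1+\frac{Cd^2}{r}\right)b_r \qquad (r\geq d^2). \]
For instance, a normalised sum of many disjoint monomials of degree $d$ is nearly Gaussian. For it we obtain the correct order $r^{-1/2}$ of the increments, whereas (\ref{eq:KS}) gives $r^{d/2-1}$. The conjecture (\ref{eq:conj}) itself is true for $d\leq2$ and false for $d\geq3$. We show in Theorem \ref{thm:one} that the correct exponent in it is $\lfloor (d-3)/2\rfloor$.

\medskip
We deduce Theorem \ref{thm:main} from a comparison between two arbitrary quantiles. Let $T_d$ be the Chebyshev polynomial, $T_d(\cos\theta)=\cos d\theta$.

\begin{theorem}\label{thm:remez}
Let $P$ be a polynomial of degree at most $d$ on $\{-1,1\}^n$ with coefficients in a normed space, and let $|\cdot|$ denote the norm. For $\eps>0$ and $s>r\geq(\log2+\eps)d$,
\begin{equation}\label{eq:remez}
b_s\leq e^{C_\eps d^2/r}\; T_d\left(\sqrt{2s/r-1}\right) b_r,
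\end{equation}
where $C_\eps$ depends only on $\eps$. If $r\geq 12d$, then $C_\eps$ may be replaced by $18$.
\end{theorem}

The threshold $d \log 2$, the exponent $d^2/r$ and a Chebyshev factor are all necessary.

\begin{proposition}\label{prop:sharp}
Let $d \geq 1$, $r>0$ and $s\geq r+1$. In each of the following cases there is a real polynomial of degree at most $d$, on a cube of suitable dimension, with the stated quantiles.
\begin{enumerate}
\item[(i)] If $r<d\log 2$: $\ a_r=b_r=0$ and $a_s=b_s=1$.
\item[(ii)] If $r\geq d\log 2$: $\ a_r,b_r\leq1$ and $a_s=b_s\geq e^{d^2/(90r)}$.
\item[(iii)] If $\theta<T_d(\sqrt{s/r})$: $\ b_r\leq 1$ and $b_s\geq\theta$.
\end{enumerate}
\end{proposition}

Two earlier results are close to Theorem \ref{thm:remez}. For real polynomials on a convex body with the uniform measure, Nazarov, M.~Sodin and Volberg \cite{NSV} proved by needle decomposition that $b_s\leq T_d(2s/r-1)\,b_r$. This gives $b_{r+1}\leq e^{2d/\sqrt r}b_r$, which by Proposition \ref{prop:sharp} fails on the cube for $r \leq cd^2$. On the cube, Eskenazis and Ivanisvili \cite[Corollary 2]{EI} proved the moment comparison $\|P\|_q\leq T_d(\sqrt{(q-1)/(p-1)})\|P\|_p$ for $1<p<q$. We use their representation of $P$ as a signed combination of smoothed copies of itself, an idea that they trace to Figiel. The device of applying hypercontractivity to the excess of a function over a quantile comes from Benjamini, Kalai and Schramm \cite{BKS} and from \cite{DL, KS}. Our main observation is that, when the two are combined, the excess can be bounded by a small constant term plus half of its own norm. No estimate for the gradient of $P$ is then needed.

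\subsubsection{}
We first treat the case where $r$ is a large multiple of $d$. In this section and the next, $P$ may take values in a normed space, except where $a_r$ appears.

For $\rho\in[-1,1]$, let $U_\rho f(x)=\EE f(\eta_1x_1,\ldots,\eta_nx_n)$, where the $\eta_i$ are independent signs with mean $\rho$. Then $U_\rho P=\sum_k\rho^kP_k$. The hypercontractivity theorem \cite[Chapters 9 and 10]{O} states that for every real function $f$ on the cube,
\begin{equation}\label{eq:hyper}
\|U_\rho f\|_q\leq\|f\|_p \qquad \text{if } 1<p\leq q<\infty \text{ and } \rho^2\leq\frac{p-1}{q-1}.
\end{equation}
(Negative values of $\rho$ are covered because $U_{-\rho}f(x)=U_\rho f(-x)$.) For $\tau\geq0$ set
\[ M(\tau)=T_d(\sqrt{1+\tau})=\cosh(d\arsinh\sqrt\tau). \]
Since $\arsinh z\leq z$ and $\cosh z\leq\min\{e^z,e^{z^2/2}\}$ for $z \geq 0$,
\begin{equation}\label{eq:M}
0 \leq \log M(\tau)\leq\min\{d\sqrt\tau,\; d^2\tau/2\}.
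\end{equation}

\begin{lemma}\label{lem:cheb}
Let $P$ have degree at most $d$, let $t\geq0$, and put $h=(|P|-t)_+$. Let $p>1$, $\tau>0$ and $q=p+(p-1)\tau$. Then there is a function $g\geq0$ on the cube such that
\[ |P|\leq M(\tau)\,(t+g) \quad\text{pointwise, and}\quad \|g\|_q\leq\|h\|_p. \]
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{1+\tau}$ and $y_j=\cos(j\pi/d)$ for $j=0,\ldots,d$. By Lagrange interpolation, every univariate polynomial $u$ of degree at most $d$ satisfies
\[ u(\lambda)=\sum_{j=0}^dc_j\,u(y_j), \qquad c_j=\prod_{i\neq j}\frac{\lambda-y_i}{y_j-y_i}. \]
The sign of $c_j$ is $(-1)^j=T_d(y_j)$. Taking $u=T_d$, we get $\sum_j|c_j|=M(\tau)$. Taking $u(y)=y^k$, we get $\sum_jc_j(y_j/\lambda)^k=1$ for $0\leq k\leq d$, and therefore $P=\sum_jc_jU_{y_j/\lambda}P$. As $U_\rho$ is an averaging operator, $|U_\rho P|\leq U_\rho|P|\leq t+U_\rho h$. The pointwise bound thus holds with
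\[ g=\frac1{M(\tau)}\sum_{j=0}^d|c_j|\,U_{y_j/\lambda}h. \]
Finally, $(y_j/\lambda)^2\leq 1/(1+\tau)=(p-1)/(q-1)$, so $\|g\|_q\leq\|h\|_p$ by (\ref{eq:hyper}).
\end{proof}

\begin{proposition}\label{prop:key}
Let $P$ have degree at most $d$, let $p\geq2$, and let $s>r\geq6pd$. Then
\begin{equation}\label{eq:key}
b_s\leq e^{9pd^2/r}\; M\left(\frac p{p-1}\cdot\frac{s-r}r\right)b_r.
\end{equation}
\end{proposition}

\begin{proof}
Put $t=b_r$, $h=(|P|-t)_+$ and $A=\{h>0\}$, so that $\PP(A)\leq e^{-r}$. We apply Lemma \ref{lem:cheb} twice, the first time in order to bound $\|h\|_p$. Let
\[ R=\frac{2r}p\geq12d, \qquad \tau_0=\frac{36d^2}{R^2}+\frac9R\leq1, \qquad q_0=p+(p-1)\tau_0, \qquad M_0=M(\tau_0). \]
By (\ref{eq:M}) and the arithmetic--geometric mean inequality,
\[ \log(2M_0)\leq\frac34+d\sqrt{\tau_0}\leq\frac34+\frac{3d^2}R+\frac{R\tau_0}{12}=\frac{R\tau_0}6. \]
On the other hand $q_0\leq 2p-1\leq3(p-1)$, so that
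\begin{equation}\label{eq:gain}
r\left(\frac1p-\frac1{q_0}\right)=\frac{r(p-1)\tau_0}{pq_0}\geq\frac{R\tau_0}6\geq\log(2M_0).
\end{equation}
The lemma provides $g_0\geq 0$ with $\|g_0\|_{q_0}\leq\|h\|_p$ and $h\leq(M_0-1)t\,1_A+M_0\,g_01_A$. By H\"older's inequality and (\ref{eq:gain}),
\[ \|h\|_p\leq(M_0-1)te^{-r/p}+M_0e^{-r(1/p-1/q_0)}\|g_0\|_{q_0}\leq(M_0-1)te^{-r/p}+\frac12\|h\|_p. \]
Hence
\begin{equation}\label{eq:excess}
\|h\|_p\leq2(M_0-1)\,t\,e^{-r/p}.
\end{equation}

Next, apply the lemma with $\tau=\frac p{p-1}\cdot\frac{s-r}r$, for which $q=ps/r$, and let $g$ be the resulting function. The set $\{|P|\geq b_s\}$ has measure at least $e^{-s}$. It therefore contains a point $x$ with
\[ g(x)\leq e^{s/q}\|g\|_q\leq e^{r/p}\|h\|_p\leq2(M_0-1)t, \]
where we used (\ref{eq:excess}). At this point,
\[ b_s\leq|P(x)|\leq M(\tau)(2M_0-1)\,t\leq M(\tau)M_0^2\,b_r. \]
It remains to estimate $M_0$. With $u=d^2/R$ we have $d^2\tau_0=36u^2+9u$. If $u\leq1/4$ then $d^2\tau_0/2\leq9u$, and if $u\geq1/4$ then $d\sqrt{\tau_0}\leq\sqrt{72}\,u\leq9u$. In both cases (\ref{eq:M}) gives $M_0^2\leq e^{18u}=e^{9pd^2/r}$.
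\end{proof}

\subsubsection{}
To reach the threshold $d\log2$, we need a quantitative form of the classical fact that a non-zero polynomial of degree $d$ is non-zero with probability at least $2^{-d}$. The usual inductive proof loses a constant factor for each variable. We therefore first reduce the number of variables by identifying them at random. Random subcubes of this kind, analysed by second moments and hypercontractivity, appear in work on local correction of polynomials; see \cite{ABPSS}.

\begin{lemma}\label{lem:sub}
Let $P$ have degree at most $d$. For any $s>0$ and any integer $N\geq1$,
\[ \PP\left(|P|\geq3^{-N}b_s\right)\geq2^{-d}\exp\left(-\frac{2s}{\sqrt N}-\frac{4s^2}N\right). \]
\end{lemma}

\begin{proof}
We claim that every polynomial $Q$ of degree at most $d$ on $\{-1,1\}^N$ satisfies
\begin{equation}\label{eq:SZ}
\PP\left(|Q|\geq3^{-N}\|Q\|_\infty\right)\geq2^{-d}.
\end{equation}
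This is trivial if $N=0$ or $d=0$, and we proceed by induction on $N$. Write $Q=V+y_NW$, where $V$ and $W$ do not depend on $y_N$ and $\deg W\leq d-1$. If $\|W\|_\infty\geq\|Q\|_\infty/3$, apply the induction hypothesis to $W$ and use $\max\{|V+W|,|V-W|\}\geq|W|$. Otherwise, both restrictions $V\pm W$ have supremum norm at least $\|Q\|_\infty-2\|W\|_\infty\geq\|Q\|_\infty/3$, and we apply the induction hypothesis to each of them. This proves (\ref{eq:SZ}).

Choose signs $\xi_1,\ldots,\xi_n$ and indices $j_1,\ldots,j_n\in\{1,\ldots,N\}$ uniformly and independently, and define a random map
\[ \phi:\{-1,1\}^N\to\{-1,1\}^n, \qquad \phi(y)=(\xi_1y_{j_1},\ldots,\xi_ny_{j_n}). \]
Let $B=\{|P|\geq b_s\}$ and $\beta=\PP(B)\geq e^{-s}$. Let $Z$ be the fraction of points $y$ with $\phi(y)\in B$. Each $\phi(y)$ is uniformly distributed, so $\EE Z=\beta$. For fixed $y,y'$, the point $\phi(y')$ is obtained from $\phi(y)$ by multiplying its coordinates by the signs $y_{j_i}y'_{j_i}$. These are independent of each other and of $\phi(y)$, and have mean $\rho=\langle y,y'\rangle/N$. By H\"older's inequality and (\ref{eq:hyper}) with $p=1+|\rho|$ and $q=1+1/|\rho|$ (or trivially, if $\rho=0$),
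\[ \PP\big(\phi(y)\in B,\ \phi(y')\in B\big)=\EE\,[1_B\,U_\rho1_B]\leq\beta^{2/(1+|\rho|)}\leq\beta^2e^{2s|\rho|}. \]
Averaging over $y,y'$ gives $\EE Z^2\leq\beta^2\,\EE e^{|w|}$, where $w$ is $2s/N$ times a sum of $N$ independent symmetric signs. We have $e^{|w|}\leq(1+|w|)\cosh w$ and $\EE\cosh^2w\leq\EE\cosh2w\leq e^{8s^2/N}$. Two applications of the Cauchy--Schwarz inequality now yield
\[ \frac1{\PP(Z>0)}\leq\frac{\EE Z^2}{(\EE Z)^2}\leq\left(1+\frac{2s}{\sqrt N}\right)e^{4s^2/N}. \]
The polynomial $Q=P\circ\phi$ has degree at most $d$, and $\|Q\|_\infty\geq b_s$ whenever $Z>0$. Averaging (\ref{eq:SZ}) over $\phi$, we conclude that $\PP(|P|\geq3^{-N}b_s)\geq2^{-d}\,\PP(Z>0)$.
\end{proof}

Given $\eps>0$, fix a positive integer $K=K(\eps)$ with $30/\sqrt K+900/K<\eps$. For $s=15d$ and $N=Kd$, the probability in Lemma \ref{lem:sub} is strictly larger than $e^{-(\log2+\eps)d}$. Consequently,
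\begin{equation}\label{eq:low}
b_{15d}\leq3^{Kd}\,b_r \qquad\text{for } r\geq(\log2+\eps)d.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:remez}]
For $r\geq12d$, this is Proposition \ref{prop:key} with $p=2$. Let $r<12d$, so that $d\leq12d^2/r$. If $s\leq14d$, then $b_s\leq b_{15d}$. If $s>14d$, then by the case already proved,
\[ b_s\leq e^{18d/14}\,T_d\left(\sqrt{2s/(14d)-1}\right)b_{14d}\leq e^{2d}\,T_d\left(\sqrt{2s/r-1}\right)b_{15d}. \]
In both cases (\ref{eq:remez}) follows from (\ref{eq:low}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $b_{r+1}-b_r$ follows from Theorem \ref{thm:remez}, since $M(2/r)\leq e^{d^2/r}$. We turn to $a_{r+1}-a_r$.

Suppose that $r\geq13d$, and let $v=\min\{a_r,b_r\}$. Outside a set of measure at most $2e^{-r}<e^{-(r-1)}$, the values of $P$ lie in the interval $[-b_r,v]$. Let $w\in[0,b_r]$ be half the length of this interval, and let $Q=P-v+w$. Denote by $b'_{r-1}$ and $b'_{r+1}$ the largest $e^{-(r-1)}$- and $e^{-(r+1)}$-quantiles of $|Q|$. Then $b'_{r-1}\leq w$ and $b'_{r+1}\geq a_{r+1}-v+w$. Since $r-1\geq 12r/13 \geq 12d$, Theorem \ref{thm:remez} and (\ref{eq:M}) give
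\[ a_{r+1}-v+w\leq e^{18d^2/(r-1)}M\left(\frac4{r-1}\right)w\leq e^{20d^2/(r-1)}w\leq e^{22d^2/r}w. \]
Hence $a_{r+1}-a_r\leq a_{r+1}-v\leq(e^{22d^2/r}-1)\,b_r$.

Suppose now that $(\log2+\eps)d\leq r<13d$. Each of the events $\{P\geq a_{r+1}\}$ and $\{P\leq a_r\}$ has probability larger than $e^{-15d}$, so $a_{r+1}\leq b_{15d}$ and $a_r\geq-b_{15d}$. By (\ref{eq:low}),
\[ a_{r+1}-a_r\leq2\cdot3^{Kd}\,b_r\leq\left(3^{(K+1)d}-1\right)b_r. \]
This suffices, as $d\leq13d^2/r$.
\end{proof}

\subsubsection{}
We next construct the examples. Let $G$ be a standard Gaussian variable, and let $S_n=(X_1+\cdots+X_n)/\sqrt n$. Define $\kappa_r>0$ by $\PP(|G|>\kappa_r)=e^{-r}$. The density $f$ of $G^2$ is proportional to $y^{-1/2}e^{-y/2}$, and is thus log-convex. By H\"older's inequality, $\PP(G^2>y)=\int_0^\infty f(y+z)\,dz$ is log-convex in $y$ as well. The function $-\log\PP(G^2>y)$ is therefore concave, and it vanishes at zero. It follows that
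\begin{equation}\label{eq:gauss}
\kappa_r^2/r \quad\text{is non-decreasing in } r>0.
\end{equation}

The example for part (ii) is an approximation of the AND function with small error. The existence of such approximations is due to Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}. For completeness we give a construction with products of Chebyshev polynomials, in the manner of Sherstov \cite{Sh}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For (i) and (ii) let $n=\lfloor r/\log2\rfloor+1$, so that $e^{-s}<2^{-n}<e^{-r}$. In case (i) we have $n\leq d$, and the indicator function of a point of $\{-1,1\}^n$ is the required polynomial.

In case (ii) we have $d<n\leq3r$. Let $\ell=\lfloor d^2/(36n)\rfloor<n$. For $1\leq j\leq\ell$ put
\[ d_j=\left\lceil\sqrt{n/j}\,\right\rceil, \qquad \gamma_j=\frac1j\left(1-\cos\frac\pi{2d_j}\right)\leq\frac{\pi^2}{8jd_j^2}\leq\frac2n. \]
The polynomial $k\mapsto T_{d_j}(1-\gamma_jk)$ equals $1$ at $k=0$, vanishes at $k=j$, and is at most $1$ in absolute value on $[0,n]$. Moreover, $\sum_jd_j\leq2\sqrt{n\ell}+\ell\leq3\sqrt{n\ell}\leq d/2$. Thus
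\[ u(k)=T_{\lceil d/2\rceil}\left(1+\frac{2(\ell+1-k)}n\right)\prod_{j=1}^\ell T_{d_j}(1-\gamma_jk) \]
has degree at most $d$, vanishes at $k=1,\ldots,\ell$, and satisfies $|u(k)|\leq1$ for $\ell+1\leq k\leq n$. With $y=(\ell+1)/n\leq1$ and $z=d\sqrt y/2$,
\[ u(0)=\cosh\left(2\lceil d/2\rceil\arsinh\sqrt y\right)\geq\cosh z\geq\exp\left(\tfrac25\min\{z,z^2\}\right). \]
Since $y\geq d^2/(36n^2)$ and $y\geq1/n$, we have $\min\{z,z^2\}\geq d^2/(12n)$. Hence $u(0)\geq e^{d^2/(90r)}$. The polynomial $P(x)=u(\sum_i(1-x_i)/2)$ equals $u(0)$ at one point of the cube, and $|P|\leq1$ at all the others. This proves (ii).

For (iii), note that $\kappa_s/\kappa_r\geq\sqrt{s/r}$ by (\ref{eq:gauss}). Choose $\kappa_r<\alpha<\alpha'<\kappa_s$ with $T_d(\alpha'/\alpha)\geq\theta$. By the central limit theorem, $\PP(|S_n|>\alpha)<e^{-r}$ and $\PP(|S_n|\geq\alpha')>e^{-s}$ for large $n$. Then $P=T_d(S_n/\alpha)$ has $b_r\leq1$ and $b_s\geq\theta$.
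\end{proof}

\begin{remark}
Let $\Gamma_d(r,s)$ be the best dimension-free constant in the inequality $b_s\leq\Gamma_d(r,s)\,b_r$ for polynomials of degree at most $d$. If $\cos\theta_1,\ldots,\cos\theta_d$ are the zeros of $T_d$, then $M(\tau)^2=\prod_j(1+\tau/\sin^2\theta_j)$, whence $M(2\tau)\leq M(\tau)^2$. Theorem \ref{thm:remez} and Proposition \ref{prop:sharp} therefore show that for $r\geq(\log2+\eps)d$ and $s\geq r+1$,
\[ \log\Gamma_d(r,s)\asymp\frac{d^2}r+\log T_d\left(\sqrt{s/r}\right), \]
with implied constants depending only on $\eps$. For fixed $d$ and $\lambda>1$, the choice $p=\sqrt r$ in (\ref{eq:key}) gives the exact limit $\lim_{r\to\infty}\Gamma_d(r,\lambda r)=T_d(\sqrt\lambda)$.
\end{remark}

\subsubsection{}
We return to the conjecture (\ref{eq:conj}), in which the increment is compared with $a_r$ rather than with $b_r$. Klartag and Sodin \cite[Corollary 3]{KS} proved it with the exponent $d/2-1$ in place of $-1$. The following theorem identifies the optimal exponent.

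\begin{theorem}\label{thm:one}
Let $d \geq 1$, $m=\lfloor(d-1)/2\rfloor$ and $r\geq8d$. If $P$ is a real polynomial of degree at most $d$ with $\EE P=0$, then
\begin{equation}\label{eq:one}
a_{r+1}-a_r\leq\frac{14d}r\,a_r+36\left(\frac{er}m\right)^{m-1}\|P\|_2,
\end{equation}
where the last term is to be omitted if $d\leq2$ or if $P=P_d$. Moreover,
\begin{equation}\label{eq:ratio}
a_{r+1}\leq a_r\left[1+C^d\left(\frac rd\right)^{m-1}\right].
\end{equation}
Conversely, for all such $d$ and $r$ there is a polynomial of degree at most $d$ with $\EE P=0$, $a_r>0$ and
\begin{equation}\label{eq:counter}
a_{r+1}\geq a_r\left[1+\frac1{4d}\left(\frac rd\right)^{m-1}\right].
\end{equation}
\end{theorem}

\begin{remark}
Thus (\ref{eq:conj}) holds for $d\leq2$ and for homogeneous polynomials of any degree. For general polynomials of degree $d\geq3$ it fails, even if $C^d$ is replaced by an arbitrary function of $d$.
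\end{remark}

The proof uses the log-Sobolev inequality as in \cite{KS}, except that we estimate the Dirichlet form through the Laplacian of $P$ instead of its gradient. Let $Lf(x)=\frac12\sum_i(f(x)-f(x^{(i)}))$, where $x^{(i)}$ is $x$ with the $i$-th sign reversed. Then $LP=\sum_kkP_k$. The log-Sobolev inequality \cite[Chapter 10]{O} reads
\[ \EE\,[f^2\log f^2]-\EE f^2\cdot\log\EE f^2\leq2\,\EE\,[f\,Lf]. \]
Apply it to $h=(P-a_r)_+$. The set $A=\{h>0\}$ has measure at most $e^{-r}$, so by Jensen's inequality the left-hand side is at least $r\|h\|_2^2$. For $x\in A$ and any $y$ we have $h(x)-h(y)\leq P(x)-P(y)$, so $Lh\leq LP$ on $A$. Therefore
\begin{equation}\label{eq:lap}
\frac r2\,\|h\|_2^2\leq\EE\,[h\,LP].
\end{equation}
We record two more estimates. By the definition of $a_{r+1}$,
\begin{equation}\label{eq:incr}
a_{r+1}-a_r\leq e^{(r+1)/2}\|h\|_2.
\end{equation}
If $Q$ has degree at most $k$, where $1\leq k\leq r$, then H\"older's inequality and (\ref{eq:bonami}) with $q=2r/k$ give
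\begin{equation}\label{eq:onA}
\|Q1_A\|_2\leq e^{-r/2}(2er/k)^{k/2}\|Q\|_2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We may assume that $\|P\|_2=1$. As in \cite{KS}, we first bound $a_r$ from below. By H\"older's inequality and (\ref{eq:bonami}), $1\leq\|P\|_1^2\,\|P\|_4^4\leq9^d\|P\|_1^2$. Since $\EE P=0$,
\[ \tfrac12\,3^{-d}\leq\EE P_+\leq(a_r)_++\EE\,[|P|1_A]\leq(a_r)_++e^{-r/2}. \]
As $e^{-r/2}\leq e^{-4d}\leq\frac14\, 3^{-d}$, we obtain
\begin{equation}\label{eq:pos}
a_r\geq\tfrac14\,3^{-d}.
\end{equation}

Let $D=2m+2$, so that $d\leq D\leq2d$. Comparing homogeneous components shows that
\begin{equation}\label{eq:euler}
LP(x)=\left(D-\tfrac12\right)P(x)+\tfrac12P(-x)-Q(x), \qquad Q=\sum_{k=1}^d\big(D-2\lceil k/2\rceil\big)P_k.
\end{equation}
The coefficients $D-2\lceil k/2\rceil$ lie in $[0,2m]$ and vanish for $k>2m$. Hence $Q$ has degree at most $2m$ and $\|Q\|_2\leq2m$. Also, $Q=0$ if $d\leq2$ or $P=P_d$. The coefficients of $P(x)$ and $P(-x)$ in (\ref{eq:euler}) are both positive, so we may use the one-sided bound $P\leq a_r+h$ at both points. By (\ref{eq:lap}) and the Cauchy--Schwarz inequality,
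\[ \frac r2\|h\|_2^2\leq Da_re^{-r/2}\|h\|_2+D\|h\|_2^2+\|Q1_A\|_2\|h\|_2. \]
Since $D\leq r/4$, this and (\ref{eq:incr}) imply
\[ a_{r+1}-a_r\leq\frac{4\sqrt e}r\left(2d\,a_r+e^{r/2}\|Q1_A\|_2\right). \]
If $m\geq1$, then $e^{r/2}\|Q1_A\|_2\leq2m(er/m)^m$ by (\ref{eq:onA}). This proves (\ref{eq:one}), because $8\sqrt e<14$ and $8e^{3/2}<36$. The estimate (\ref{eq:ratio}) follows from (\ref{eq:one}) and (\ref{eq:pos}), since $m\geq d/4$ whenever $m \geq 1$.

For the converse, let $z_r=\kappa_{r-\log2}$, so that $\PP(G>z_r)=e^{-r}$. By (\ref{eq:gauss}), $z_r^2/r$ is non-decreasing, and $z_4>2$ because $\PP(G>2)>0.02>e^{-4}$. Hence
\begin{equation}\label{eq:z}
z_r^2\geq r \quad\text{and}\quad \frac{z_{r+1}}{z_r}\geq\sqrt{1+\frac1r}\geq1+\frac1{3r} \qquad (r\geq4).
\end{equation}
If $m=0$, then $P=S_n$ satisfies (\ref{eq:counter}) for large $n$. If $m\geq1$, take
\[ P=S_n^{2m}\left(\frac{S_n}{z_r}-1\right)+\EE S_n^{2m}. \]
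This polynomial has zero mean and degree at most $2m+1\leq d$. As $n\to\infty$, it converges in distribution to $F(G)$, where
\[ F(x)=x^{2m}\left(\frac x{z_r}-1\right)+\mu, \qquad \mu=\EE G^{2m}=1\cdot3\cdots(2m-1)\leq m^m. \]
The distribution function of $F(G)$ is continuous and strictly increasing on $\RR$, so the quantiles converge as well. Now $F\leq\mu$ on $(-\infty,z_r]$, and $F$ is increasing on $[z_r,\infty)$. Thus $a_r\to F(z_r)=\mu$ and $a_{r+1}\to F(z_{r+1})$. By (\ref{eq:z}),
\[ \frac{F(z_{r+1})}\mu-1=\frac{z_{r+1}^{2m}}\mu\left(\frac{z_{r+1}}{z_r}-1\right)\geq\frac1{3r}\left(\frac rm\right)^m\geq\frac1{3d}\left(\frac rd\right)^{m-1}, \]
and (\ref{eq:counter}) holds for large $n$.
\end{proof}

We close by noting that the same argument makes the constant in (\ref{eq:KS}) explicit. Combining (\ref{eq:lap}), (\ref{eq:incr}) and (\ref{eq:onA}) with $\|LP\|_2\leq d\|P\|_2$, we get for every real polynomial of degree at most $d$
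\[ a_{r+1}-a_r\leq18\left(\frac{2er}d\right)^{\frac d2-1}\|P\|_2 \qquad (r\geq d). \]
The base $2e$ cannot be lowered. Indeed, let $H_d$ be the monic Hermite polynomial and $P=H_d(S_n)$. As $n\to\infty$ and then $r\to\infty$, the ratio $(a_{r+1}-a_r)/\|P\|_2$ is asymptotic to $d(2r)^{d/2-1}/\sqrt{d!}$. By Stirling's formula this is at least $cd^{-1/4}(2er/d)^{d/2-1}$.

\begin{thebibliography}{99}

\bibitem{ABPSS} Amireddy, P., Behera, A. R., Paraashar, M., Srinivasan, S., Sudan, M., \emph{Local correction of linear functions over the Boolean cube}. Proc. 56th ACM Symposium on Theory of Computing, 2024.

\bibitem{BKS} Benjamini, I., Kalai, G., Schramm, O., \emph{First passage percolation has sublinear distance variance}. Ann. Probab. 31 (2003), 1970--1978.

\bibitem{BCWZ} Buhrman, H., Cleve, R., de Wolf, R., Zalka, C., \emph{Bounds for small-error and zero-error quantum algorithms}. Proc. 40th IEEE Symposium on Foundations of Computer Science, 1999, 358--368.

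\bibitem{DL} Devroye, L., Lugosi, G., \emph{Local tail bounds for functions of independent random variables}. Ann. Probab. 36 (2008), 143--159.

\bibitem{EI} Eskenazis, A., Ivanisvili, P., \emph{Polynomial inequalities on the Hamming cube}. Probab. Theory Related Fields 178 (2020), 235--287. arXiv:1902.02406.

\bibitem{KK} Keller, N., Klein, O., \emph{Biased halfspaces, noise sensitivity, and local Chernoff inequalities}. Discrete Analysis (2019). arXiv:1710.07429.

\bibitem{KS} Klartag, B., Sodin, S., \emph{Local tail bounds for polynomials on the discrete cube}. Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2327, Springer, 2023, 223--230. arXiv:2112.13902.

\bibitem{NSV} Nazarov, F., Sodin, M., Volberg, A., \emph{The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions}. arXiv:math/0108212.

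\bibitem{O} O'Donnell, R., \emph{Analysis of Boolean Functions}. Cambridge University Press, New York, 2014.

\bibitem{Sh} Sherstov, A. A., \emph{Algorithmic polynomials}. Proc. 50th ACM Symposium on Theory of Computing, 2018. arXiv:1801.04607.

\end{thebibliography}

\end{document}
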